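# Entropy production estimation for a multidimensional diffusion process: the one-dimensional rate in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary $d$-dimensional diffusion with periodic coefficients is observed at $n+1$ times with step $\Delta$. Its drift is $\alpha$-Hölder, $\alpha\ge1$, and its diffusion matrix is uniformly elliptic and $(\alpha+1)$-Hölder. Both coefficients are unknown, while $\alpha$ and the bounds defining the class are known. We estimate the entropy production rate, which is twice the squared distance from the drift to the set of reversible drifts. When $n\Delta^{2\alpha+2}\le1$, the mean square error of our estimator is $O((n\Delta)^{-2\alpha/(2\alpha+1)})$ in every dimension, and only the constant depends on $d$. No structure is imposed on the drift, and no additional regularity on the invariant density. The rate is minimax for $d\ge4\alpha+4$. The proof reduces the entropy production to a sum, over scales, of affinities of small cycles. Each affinity is estimated, almost without bias, from a single passage of the path.

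**Running title:** Entropy production of multidimensional diffusions

**Key words:** Curse of dimensionality, Entropy production, Minimax rate, Multidimensional diffusions, Reversibility.

## 1 Introduction

Let $(X_t)_{t\ge0}$ solve the $d$-dimensional stochastic differential equation

$$dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t,\qquad A=\Sigma\Sigma^*. \tag{1}$$

The process has invariant density $\pi$ and is observed at the times $0,\Delta,\dots,n\Delta=T$. It is reversible exactly when, for some potential $V$,

$$b=\tfrac12\operatorname{div}A-A\nabla V \tag{2}$$

(Kolmogorov (1937), Kent (1978)). Our purpose is to estimate how far (2) is from being true.

Schmisser (2013), extending Comte *et al.* (2007), estimates $b$ by penalized least squares. Two structural hypotheses appear in her work. Relation (2) makes $\pi$ explicit, and additivity of the drift improves the risk from $T^{-2\alpha/(2\alpha+d)}$ to $T^{-2\alpha/(2\alpha+1)}$. Such hypotheses matter most when $d$ is large and a general drift cannot be learned. One may then ask whether the data can still measure the error made in assuming them.

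For (2), this error is measured by the entropy production rate $\mathcal E$, a central quantity of nonequilibrium statistical mechanics (Jiang *et al.* (2004), Da Costa and Pavliotis (2023)). Existing estimators project the currents on a basis (Frishman and Ronceray (2020)), use variational bounds (Li *et al.* (2019), Kim *et al.* (2020)), or use kinetic identities (Di Terlizzi *et al.* (2024), Baiesi and Di Terlizzi (2026)). We know of no published risk bound over a Hölder class whose exponent is free of $d$. Classical theory even suggests that there is none. Quadratic functionals of a rough density have a rate which deteriorates with $d$ (see Bickel and Ritov (1988), Robins *et al.* (2008)). Moreover, for smooth enough gradient drifts, the diffusion experiment is locally equivalent to a white noise model (Dalalyan and Reiß (2007)).

We prove that, for periodic and uniformly elliptic models with $b\in C^\alpha$, $A\in C^{\alpha+1}$, $\alpha\ge1$ and $n\Delta^{2\alpha+2}\le1$, there is an estimator such that

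$$\mathbb E(\hat{\mathcal E}-\mathcal E)^2\le C\,T^{-2\alpha/(2\alpha+1)}\qquad\text{for every }d.$$

Thus the rate that additivity gives for the drift holds for $\mathcal E$ without any structure. It is optimal when $d\ge4\alpha+4$. When $A=Id$, the same rate holds for $\int|b|^2\pi$, which gives access to the actual loss of a fitted drift.

The difficulty is that $\mathcal E$ depends nonlinearly and nonlocally on $(b,A)$, while a small ball is typically visited at most once. Preliminary estimators converge at rates $T^{-O(1/d)}$, so their errors must be cancelled to an order which grows with $d$. We achieve this by combining several known ideas:

- Irreversibility is carried by cycles (Kolmogorov (1937), Schnakenberg (1976)). Our cycle functionals are analogues of the invariants of Bargmann (1964).
- Scales are telescoped as in multilevel Monte Carlo (Giles (2008)), and extrapolated as in Talay and Tubaro (1990).
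- Bias is removed by a finite Neumann series, in the spirit of higher order influence functions (Robins *et al.* (2008)) and of the splitting of Nummelin (1978).

The new point is that the independent replicates needed for a high order correction can be replaced by one reweighted passage of the path.

Section 2 gives the model and the assumptions. Section 3 defines a measure of irreversibility at each scale. Section 4 constructs the estimator and states the upper and lower bounds. Section 5 contains examples and comments. Proofs are gathered in Section 6 and in the Appendix.

## 2 Model and assumptions

Fix $d\ge2$, $\alpha\ge1$ and $L\ge2$. We denote by $C^s$ the Hölder space; for integer $s$, the derivatives of order $s-1$ are Lipschitz. It is contained in the Besov space $\mathscr C^s=B^s_{\infty,\infty}$. As in Nickl and Ray (2020), the coefficients are periodic.

**Assumption 1.** *The functions $b$ and $A$ are $\mathbb Z^d$-periodic, $\Sigma=A^{1/2}$, and*
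$$\|b\|_{C^\alpha}\le L,\qquad \|A\|_{C^{\alpha+1}}\le L,\qquad A\ge L^{-1}Id .$$

The set of these pairs $(b,A)$ is denoted by $\Theta$. The projection of $X$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ has a unique invariant density $\pi$.

**Assumption 2.** *$X_0$ has density $\pi$ on $[0,1)^d$.*

**Assumption 3.** *$T=n\Delta\ge1$ and $n\Delta^{2\alpha+2}\le1$.*

The last condition reads $\Delta\le T^{-1/(2\alpha+1)}$. Asymptotically, it is weaker than the usual $n\Delta^2=O(1)$. Let us set

$$v=b-\frac{\operatorname{div}(A\pi)}{2\pi},\qquad \mathcal E=2\int_{\mathbb T^d}\langle v,A^{-1}v\rangle\,\pi .$$

The time-reversed process has coefficients $(b-2v,A)$, and $\mathcal E$ is the Kullback divergence per unit of time between the forward and reversed laws. Invariance of $\pi$ means $\operatorname{div}(\pi v)=0$. Hence, the minimum being over periodic $C^1$ potentials,

$$\mathcal E=2\min_V\int_{\mathbb T^d}\Big|\Sigma^{-1}\Big(b-\tfrac12\operatorname{div}A+A\nabla V\Big)\Big|^2\pi .$$

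We use the following classical estimates, which are uniform over $\Theta$. By the Harnack inequality and Schauder theory, there is a constant $C_0$ such that

$$C_0^{-1}\le\pi\le C_0,\qquad\|\nabla\pi\|_{\mathscr C^\alpha}\le C_0 .$$

Let $\bar p_t$ and $p_t$ be the transition densities on $\mathbb R^d$ and on $\mathbb T^d$. On the torus, $|y-z|$ is the geodesic distance. For all $t>0$,

$$C_0^{-1}e^{-C_0|y-z|^2/t}\le(t\wedge1)^{d/2}p_t(y,z)\le C_0e^{-|y-z|^2/(C_0t)}, \tag{3}$$

and $p_t$ is Lipschitz in $(y,z)$ with constant $C_0(t\wedge1)^{-(d+1)/2}$. For $t\le1$, see Aronson (1968) and Friedman (1964), applied to the process and to its reversal. Larger times follow from the Chapman–Kolmogorov equation.

We write $g_B$ for the density of $\mathcal N(0,B)$, and $g_s=g_{sId}$. We enlarge $C_0$ so that, for $t\le1$, $g_{tB}(z-y)$ also satisfies (3) whenever $B$ is a convex combination of values of matrices allowed by Assumption 1.

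The construction involves an integer $\kappa=\kappa(d,\alpha,L)$, taken large enough to meet finitely many conditions below. Constants $C'$ depend only on $(d,\alpha,L)$, and not on $\kappa$. Constants $C$, and those in $O(\cdot)$, may also depend on $\kappa$. We assume throughout that $T$ exceeds such a constant; otherwise the estimator is $0$.

**Proposition 1.** *Let $Z$ be a function of $(X_t)_{t\le s}$, invariant under integer translations of the path, with $s,\tau\le C$. Let $\bar Z$ be the average of its time shifts by $0,\tau,\dots,(m-1)\tau$, where $m\tau\ge T/4$. Under Assumptions 1-2,*

*(i) $\operatorname{Var}\bar Z\le C\,\mathbb EZ^2/T$;*

*(ii) if $s\le C\tau$, then $\operatorname{Var}\bar Z\le C\big(\tau\,\mathbb EZ^2+\mathbb E[\mathbb E(Z|X_0)^2]\big)/T$.*

## 3 Approximation at a given scale

### 3.1 Construction of reference kernels

Let us set

$$\delta=T^{-1/(15d(2\alpha+1))},\qquad\eta=\sqrt\delta,\qquad N=\lceil60d(2\alpha+1)\rceil,\qquad\lambda=\sqrt{4C_0\log T}.$$

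Then $\eta^N\le T^{-2}$ and, by (3),

$$\mathbb P_x\big(|X_\tau-x|>\lambda\sqrt\tau\big)\le CT^{-2},\qquad \tau\le 2d. \tag{4}$$

Let $K=\lfloor2\alpha\rfloor+1$, and let $h_n^2$ be the smallest multiple of $\Delta$ which is at least $T^{-1/(2\alpha+1)}$. Thus $h_n\asymp T^{-1/(4\alpha+2)}$ and $h_n=o(\delta^2)$. The set of time scales is

$$\mathcal T=\{2^lj^2h_n^2:\ l\ge0,\ 1\le j\le K\}\cap(0,2d).$$

It has $O(\log T)$ elements, all multiples of $\Delta$. We only need a crude estimator of the transition densities.

**Proposition 2.** *Under Assumptions 1-3, the observations in $[0,T/3]$ provide a matrix function $\hat A$ satisfying Assumption 1, and kernels $q_t$, $t\in\mathcal T\cup\kappa\mathcal T\cup(0,\delta^2]$, satisfying the bounds (3), such that:*

*(i) for $t\le\delta^2$, $q_t(y,z)=g_{t(\hat A(y)+\hat A(z))/2}(z-y)$, where $z-y$ is the shortest representative;*

*(ii) on an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\le CT^{-2\alpha/(2\alpha+1)}$, we have $|p_t-q_t|\le C\delta(t\wedge1)^{-d/2}$ for all these $t$.*

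Except in Theorem 1, $\hat A$ and $q$ are regarded as deterministic and as satisfying the inequality in (ii). Put $r_t=p_t/q_t$. If $\tau\in\mathcal T$ or $\tau\le\delta^2/\kappa$, and if $|y-z|\le(2N+8)\lambda\sqrt\tau$, then for $\kappa$ large

$$|r_{\kappa\tau}(y,z)-1|\le C\delta\,T^{4C_0^2(2N+8)^2/\kappa}\le C\eta. \tag{5}$$

### 3.2 Local operators

A *node* is a pair $a=(x,\tau)$ of a point and a time scale. Let $\nu_a$ denote the uniform law on the ball of $\mathbb T^d$ with centre $x$ and radius $\sqrt\tau$, and also its density. Define

$$R_af(y)=\int r_{\kappa\tau}(y,z)f(z)\,\nu_a(dz)=\mathbb E_y\left[\frac{\nu_a(X_{\kappa\tau})}{q_{\kappa\tau}(y,X_{\kappa\tau})}f(X_{\kappa\tau})\right].$$

The operator $R_a$ is unknown, but it is the mean of a known weight along one step of the path. We call such a step a *hop*. By (5), $R_a$ is locally close to the rank one operator $f\mapsto\nu_a(f)$. For two nodes, set

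$$m(a,a')=\nu_a\big(\pi\,R_a^NR_{a'}^{N+1}1\big),\qquad\omega(a,a')=\log\frac{m(a,a')}{m(a',a)}.$$

So $\omega(a,a')$ compares a stay near $a$ followed by a stay near $a'$ with the same stays in the opposite order. Let

$$\omega_\tau(x,y)=\omega\big((x,\tau),(y,\tau)\big)\mathbb 1_{|x-y|\le\lambda\sqrt\tau},\qquad I(\tau)=\frac1\tau\,\mathbb E\,\omega_\tau(X_0,X_\tau).$$

For $\tau\ge d$, every ball is the whole torus, so that $I(\tau)=0$. At small scales, $I(\tau)$ recovers $\mathcal E$.

**Proposition 3.** *Let $c_j=(-1)^{j+1}\binom Kj$. Under Assumptions 1-3,*

$$\Big|\sum_{j=1}^Kc_jI(j^2h_n^2)-\mathcal E\Big|\le Ch_n^{2\alpha}.$$

*Moreover, $\mathbb E\,\omega_\tau(X_0,X_\tau)^2\le C\tau$ for $\tau\le\delta^2/\kappa$.*

The exponent is $2\alpha$, and the error $\delta$ of the reference kernels does not appear.

## 4 Entropy production estimation

### 4.1 Notations

Let $\tau\in\mathcal T$, $\tau<d$. With three points $x_0,x_1,x_2$ we associate the cycle of five nodes

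$$a_1=(x_0,\tau),\quad a_2=(x_1,\tau),\quad a_3=(x_2,\tau),\quad a_4=(x_2,2\tau),\quad a_5=(x_0,2\tau),$$

with $a_6=a_1$. Put $\chi_\tau(x)=\omega((x,\tau),(x,2\tau))$ and

$$H=\omega_\tau(x_0,x_1)+\omega_\tau(x_1,x_2)-\omega_{2\tau}(x_0,x_2)+\chi_\tau(x_2)-\chi_\tau(x_0). \tag{6}$$

By (5), all five terms are bounded by $C$. The triple is called *close* if the three indicators in (6) equal one. In that case $H=\sum_{i=1}^5\omega(a_i,a_{i+1})$ is the affinity of the cycle. Write $H_\tau$ for the value of $H$ at $(X_0,X_\tau,X_{2\tau})$. By stationarity,

$$\mathbb EH_\tau=2\tau\big(I(\tau)-I(2\tau)\big). \tag{7}$$

### 4.2 Estimation of one affinity

Write $R_i=R_{a_i}$. A *word* is a nonempty product of these operators. The two ways of going round the cycle give the words

$$F=R_1^NR_2^NR_3^NR_4^NR_5^NR_1^N,\qquad F'=R_1^NR_5^NR_4^NR_3^NR_2^NR_1^N.$$

Consider the polynomials $\mathsf p(u)=1-(1-u)^N$ and $\mathsf l(u)=-\mathsf p(u)\sum_{k=1}^N(1-u)^k/k$. Both vanish at $0$, so that

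$$S_0=\mathsf p(F),\qquad S_1=\mathsf l(F)-\mathsf l(F')$$

are linear combinations of words. For such a combination $S$, define the kernels

$$M(y,z)=\mathbb 1_{|y-z|\le\lambda\sqrt\tau}\,p_\tau(y,z),\qquad Q_S(y,z)=\mathbb 1_{|y-z|\le\lambda\sqrt\tau}\,q_\tau(y,z)\,\big(S[r_{\kappa\tau}(\cdot,z)]\big)(y).$$

These kernels are also means of known weights. For $M$, follow the path for a time $\tau$ and use the indicator as weight. For a word $S=R_{i_1}\cdots R_{i_k}$, let $t_1,\dots,t_k\in\{\kappa\tau,2\kappa\tau\}$ be the durations of its hops. Let $y=u_0,u_1,\dots,u_k$ be the successive positions of the path, and $z$ its position a time $\kappa\tau$ later. Then $Q_Sf(y)$ is the expectation of $f(z)$ times

$$\mathbb 1_{|y-z|\le\lambda\sqrt\tau}\,\frac{q_\tau(y,z)}{q_{\kappa\tau}(u_k,z)}\prod_{j=1}^k\frac{\nu_{a_{i_j}}(u_j)}{q_{t_j}(u_{j-1},u_j)}. \tag{8}$$

Now take $(x_0,x_1,x_2)=(X_0,X_\tau,X_{2\tau})$ and expand

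$$\sum_{k=0}^{N-1}(M-Q_{S_0})^kQ_{S_1} \tag{9}$$

into monomials, whose factors are $M$ or $Q_S$ with $S$ a word. The number of monomials, their coefficients and their numbers of hops depend only on $N$. Replace each monomial by the product of the weights of its factors. These weights are read from left to right along consecutive pieces of the path, starting at time $2\tau$.

We call $Z_\tau$ the resulting linear combination if the triple is close, and we set $Z_\tau=0$ otherwise. It is a known function of $X_0,X_\tau,\dots,X_{k\tau}$, with $k\le C$.

**Proposition 4.** *Under Assumptions 1-3,*
$$|\mathbb E(Z_\tau-H_\tau\,|\,X_0)|\le CT^{-2},\qquad\mathbb EZ_\tau^2\le C.$$

### 4.3 Risk of the estimator

Let $\bar Z_\tau$ be the average of those shifts of $Z_\tau$ by multiples of $\tau$ which use only observations in $[T/2,T]$. In view of (7), we set

$$\hat I(\tau_0)=\sum_{l\ge0:\ 2^l\tau_0<d}\frac{\bar Z_{2^l\tau_0}}{2^{l+1}\tau_0}.$$

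The estimator $\hat{\mathcal E}$ is the projection of $\sum_{j=1}^Kc_j\hat I(j^2h_n^2)$ on the bounded interval $[0,\sup_\Theta\mathcal E]$.

**Theorem 1.** *Under Assumptions 1-3, in every dimension $d\ge2$,*

$$\sup_{(b,A)\in\Theta}\mathbb E(\hat{\mathcal E}-\mathcal E)^2\le C\,(n\Delta)^{-2\alpha/(2\alpha+1)},$$

*where $C$ depends only on $d$, $\alpha$ and $L$.*

*Remark 1.* If $\Delta\le1$ but $n\Delta^{2\alpha+2}>1$, one may keep only the first $\lfloor\Delta^{-2\alpha-2}\rfloor$ increments. So the risk $C(T^{-2\alpha/(2\alpha+1)}+\Delta^{2\alpha})$ is attainable for all $\Delta\le1\le T$.

### 4.4 Optimality of the rate

**Theorem 2.** *Let $d\ge4\alpha+4$. Under Assumptions 1-2, there is $c>0$ such that, for $T\ge1$ and for any estimator $\tilde{\mathcal E}$ based on the whole path $(X_t)_{t\le T}$,*

$$\sup_{b:\,(b,Id)\in\Theta}\mathbb E(\tilde{\mathcal E}-\mathcal E)^2\ge c\,T^{-2\alpha/(2\alpha+1)}.$$

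In these dimensions, under Assumption 3, neither the discretization nor the ignorance of $A$ changes the minimax rate.

## 5 Examples and comments

### 5.1 Lipschitz drifts

Take $\alpha=1$. The root mean square error is $O(T^{-1/3})$ as soon as $n\Delta^4\le1$, and this is optimal for all $d\ge8$. By the Chebyshev inequality, we obtain confidence intervals of this length, valid over $\Theta$, and hence a test of (2).

In the white noise model $dY=b\,dx+T^{-1/2}dB$ on $\mathbb T^d$, the same functional cannot be estimated with a root mean square error of smaller order than $T^{-4\alpha/(4\alpha+d)}$ (see Section 6.5). For $\alpha=1$ and $d=100$, this is $T^{-1/26}$. For $d>4\alpha+4$, the path is therefore more informative about $\mathcal E$ than its white noise counterpart.

### 5.2 Loss of a fitted drift

Write $\|f\|_\pi^2=\int|f|^2\pi$ and $Y_{k\Delta}=(X_{(k+1)\Delta}-X_{k\Delta})/\Delta$.

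**Corollary 1.** *Under Assumptions 1-3, with $A=Id$, there is an estimator $\hat{\mathcal N}$ of $\|b\|_\pi^2$ with mean square error at most $CT^{-2\alpha/(2\alpha+1)}$. For a fixed bounded periodic vector field $f$, the statistic*

$$\hat{\mathcal N}+\frac1n\sum_{k=0}^{n-1}\Big(|f(X_{k\Delta})|^2-2\langle f(X_{k\Delta}),Y_{k\Delta}\rangle\Big)$$

*estimates $\|b-f\|_\pi^2$ with mean square error at most $C(1+\|f\|_\infty^4)(T^{-2\alpha/(2\alpha+1)}+\Delta)$.*

The least squares contrast only gives the loss up to an additive constant, and $\hat{\mathcal N}$ supplies this constant. For instance, $f$ may be an additive fit computed from an independent sample, while $b$ is not additive.

### 5.3 Comments

Our results concern rates. The constants grow very fast with $d$, and we do not propose the estimator for numerical use as it stands. It requires the knowledge of $\alpha$ and $L$. We claim no optimality for $d<4\alpha+4$, and nonperiodic models are not covered.

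## 6 Proofs

### 6.1 Proof of Proposition 2

Divide $\mathbb T^d$ into cubes of side $s=1/\lceil\delta^{-2}\rceil$. For all cubes $U,U'$ and all $t\in\mathcal T\cup\kappa\mathcal T$, compute over $[0,T/3]$ the empirical means of

$$\mathbb 1_U(X_0),\qquad\mathbb 1_U(X_0)\mathbb 1_{U'}(X_t),\qquad\mathbb 1_U(X_0)(X_\Delta-X_0)(X_\Delta-X_0)^*/\Delta.$$

By Proposition 1, each has variance at most $C/T$. Let $\Omega_n$ be the event where all of them lie within $\delta s^{2d}$ of their expectations. Then

$$\mathbb P(\Omega_n^c)\le\frac{Cs^{-2d}\log T}{T\delta^2s^{4d}}\le\frac{C\delta^{-15d}}T=CT^{-2\alpha/(2\alpha+1)}.$$

Below, ratios with a null denominator are set to $0$. On $\Omega_n$, the ratio of the third mean to the first equals $A+O(s+\sqrt\Delta+\delta)=A+O(\delta)$ on $U$. Fix a finite $\delta$-net, for the uniform norm, of the matrix functions allowed by Assumption 1. Let $\hat A$ be an element of this net closest to the histogram. Then $\|\hat A-A\|_\infty\le C\delta$ on $\Omega_n$.

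For $t\le\delta^2$, define $q_t$ by (i). The parametrix series (see A.2) gives

$$|\bar p_t(y,z)-g_{tA(z)}(z-y)|\le C\sqrt t\,g_{C't}(z-y).$$

Replacing $A(z)$ by $(\hat A(y)+\hat A(z))/2$ costs at most $C(\delta+|y-z|)g_{C't}(z-y)$. The other periodic images contribute $O(e^{-1/(Ct)})$. This proves (ii) for these $t$.

For $t>\delta^2$, define $q_t$ on $U\times U'$ as the second mean divided by $s^d$ times the first, and truncate it to the bounds (3). Truncation does not increase the error. With expectations in place of empirical means, the ratio is an average of $p_t$ over $U\times U'$. It therefore differs from $p_t$ by at most $Cs(t\wedge1)^{-(d+1)/2}\le C\delta(t\wedge1)^{-d/2}$. On $\Omega_n$, the empirical error is at most of the same order. $\square$

### 6.2 Proof of Proposition 3

In this proof $T$ is fixed, and $h\in(0,\delta/\sqrt\kappa]$ is a variable. A function $G(x,h)$ is a *mixture of size $\beta$* if

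$$G(x,h)=\int\prod_{i=1}^kf_{i,\sigma}(x+hu_{i,\sigma})\,\mu(d\sigma),\qquad\int\prod_{i=1}^k(1+|u_{i,\sigma}|)^K\|f_{i,\sigma}\|_{\mathscr C^\alpha}\,\mu(d\sigma)\le\beta.$$

Here $k\le C$. The measure $\mu$, the periodic functions $f_{i,\sigma}$ and the vectors $u_{i,\sigma}$ do not depend on $h$. Integration in $x$ doubles the regularity of a mixture.

**Lemma 1.** *Let $G$ be a mixture of size $\beta$, let $0\le k\le K$, and set $\Phi(h)=h^k\int_{\mathbb T^d}G(x,h)\,dx$. Then $\Phi$ is continuous on $[0,1]$ and, for $Kh\le1$,*

$$\Big|\Phi(0)-\sum_{j=1}^Kc_j\Phi(jh)\Big|\le C\beta h^{2\alpha}.$$

*Proof.* It is enough to treat one product. Take the Littlewood–Paley decompositions $f_i=\sum_{l\ge0}f_{i,l}$. The block $f_{i,l}$ has frequencies of order $2^l$, and $\|f_{i,l}\|_\infty\le2^{-l\alpha}\|f_i\|_{\mathscr C^\alpha}$.

Consider a product of translated blocks whose largest index is $l$. Its integral vanishes unless $l\le C$ or a second index is at least $l-C$, since the frequencies must add up to zero. Let $\Phi_l$ be the total contribution of these products to $\Phi$. By the Bernstein inequality,

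$$\sup_{[0,1]}|\Phi_l^{(i)}|\le C\beta\,2^{l(i-2\alpha)},\qquad0\le i\le K.$$

The quantity to bound is the $K$-th finite difference of $\Phi=\sum_l\Phi_l$. It is at most $C\beta\sum_l2^{-2\alpha l}\min(1,(2^lh)^K)\le C\beta h^{2\alpha}$, because $K>2\alpha$. $\square$

We say that $G$ is *expandable of size $\beta$*, with leading term $G_0$, if

$$\Big|G(x,h)-G_0(x)-\sum_{k=1}^{K+1}h^kG_k(x,h)\Big|\le\beta h^{K+2},$$

where $\|G_0\|_{\mathscr C^\alpha}\le\beta$ and the $G_k$ are mixtures of size $\beta$. We use three rules.

- Sums, and integrals over a parameter, are expandable. Their sizes add.
- Products are expandable, and their sizes multiply up to a constant. If both leading terms vanish, the product has an expansion starting at $h^2$.
- If $\beta\ge1$ and $G,G_0\ge1/\beta$, then $1/G$ and $\log G$ are expandable of size $C\beta^{C'}$. This follows from the Taylor formula at $G_0$, since $\mathscr C^\alpha$ is stable under products and smooth compositions.

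**Lemma 2.** *Let $t\in\{1,\kappa\}$ and $y,z\in\mathbb R^d$. The function $h^d\bar p_{th^2}(x+hy,x+hz)$ is expandable, with leading term $g_{tA(x)}(z-y)$ and size*
$$C(1+|y|)^Ce^{-|z-y|^2/(C't)}.$$
*If $|y|,|z|\le\lambda+1$, the same holds for $p$, and for $q$ with $\hat A$ in place of $A$.*

*Moreover, let $p_s^*(y,z)=\pi(z)p_s(z,y)/\pi(y)$ and $\zeta=2A^{-1}v$. As $h\to0$, locally uniformly in $(y,z)$,*

$$\frac{p^*_{th^2}}{p_{th^2}}(x+hy,x+hz)=1-h\langle\zeta(x),z-y\rangle+o(h). \tag{10}$$

This lemma is proved in the Appendix. The function

$$\pi(x+hy)=\pi(x)+h\int_0^1\langle y,\nabla\pi(x+h\theta y)\rangle\,d\theta$$

is also expandable, with a size polynomial in $|y|$.

*Step 1: expansion of $I$.* Let $|w|\le\lambda$, $a=(x,h^2)$ and $a'=(x+hw,h^2)$. Let $\xi_0,\dots,\xi_{2N+1}$ be independent variables. The first $N+1$ are uniform on the unit ball centred at $0$, and the others on the unit ball centred at $w$. Then

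$$m(a,a')=\mathbb E\Big[\pi(x+h\xi_0)\prod_{i=1}^{2N+1}\frac{p_{\kappa h^2}}{q_{\kappa h^2}}(x+h\xi_{i-1},x+h\xi_i)\Big]. \tag{11}$$

The kernel $q_{\kappa h^2}$ is symmetric. Reversing the order of the variables therefore shows that $m(a',a)$ is given by (11) with $p^*$ in place of $p$.

By Lemma 2, the lower bound (3) for $q$, and the three rules, $m(a,a')$ and $m(a',a)$ are expandable of size $Ce^{C'|w|^2/\kappa}$. By (10), they have the same leading term. By (5), they are bounded below by $1/C$, and so is this leading term. Hence $\omega_{h^2}(x,x+hw)$ is expandable of size $Ce^{C'|w|^2/\kappa}$, with leading term $0$. In particular,

$$|\omega_{h^2}(x,x+hw)|\le Che^{C'|w|^2/\kappa}.$$

With (3), this proves the second assertion of the proposition for $\kappa$ large.

Next, the function

$$J_h(x,w)=h^d\big[\pi(x)p_{h^2}(x,x+hw)-\pi(x+hw)p_{h^2}(x+hw,x)\big]$$

is expandable of size $Ce^{-|w|^2/C'}$, with leading term $0$. As $\omega_{h^2}$ is antisymmetric,

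$$I(h^2)=\frac1{2h^2}\int_{\mathbb T^d}\int_{|w|\le\lambda}J_h(x,w)\,\omega_{h^2}(x,x+hw)\,dw\,dx. \tag{12}$$

For $\kappa$ large, the product of the two sizes is integrable over $\mathbb R^d$. Thus $I(h^2)=\Phi(h)+O(h^K)$, where $\Phi$ is a sum of $K$ functions covered by Lemma 1, with sizes bounded independently of $T$. Consequently,

$$\sum_{j=1}^Kc_jI(j^2h_n^2)=\Phi(0)+O(h_n^{2\alpha}).$$

*Step 2: the value of $\Phi(0)=\lim_{h\to0}I(h^2)$.* By (10),

$$h^{-1}J_h(x,w)\to\pi(x)g_{A(x)}(w)\langle\zeta(x),w\rangle.$$

Let $r^0(y,z)=g_{\kappa A(x)}(z-y)/g_{\kappa\hat A(x)}(z-y)$. Denote by $\tilde{\mathbb E}$ the expectation for the law of $(\xi_i)$ reweighted by $\prod_ir^0(\xi_{i-1},\xi_i)$ and normalized. When (10) is inserted in the formula for $m(a',a)$, the first order terms telescope, and

$$h^{-1}\omega_{h^2}(x,x+hw)\to\langle\zeta(x),\tilde{\mathbb E}(\xi_{2N+1}-\xi_0)\rangle.$$

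Letting $h\to0$ in (5), we get $r^0=1+O(\eta)$ on the union of the two balls. Let $R^0$ be the operator with kernel $r^0$ with respect to the uniform law on the unit ball. The density of $\xi_0$ under $\tilde{\mathbb E}$, with respect to that law, is $(R^0)^Nf$ for some $f$ bounded by $C$.

The operator $R^0$ preserves parity. On odd functions, which have mean zero, its norm is $O(\eta)$. So the odd part of the density is $O(\eta^N)$, and $\tilde{\mathbb E}\xi_0=O(\eta^N)$. In the same way, $\tilde{\mathbb E}\xi_{2N+1}=w+O(\eta^N)$. Dominated convergence in (12) gives

$$\Phi(0)=\frac12\int\pi(x)\int_{|w|\le\lambda}\langle\zeta(x),w\rangle^2g_{A(x)}(w)\,dw\,dx+O(\eta^N)=\frac12\int\langle\zeta,A\zeta\rangle\pi+O(T^{-2}).$$

The main term equals $\mathcal E$, and $T^{-2}\le h_n^{2\alpha}$. $\square$

### 6.3 Proof of Proposition 4

Fix a close triple. Let $D$ be the ball with centre $x_0$ and radius $(N+4)\lambda\sqrt\tau$. It contains the supports of the five laws $\nu_{a_i}$, and all points within $N\lambda\sqrt\tau$ of $x_2$. We let the $R_i$ act on bounded functions on $D$, with the uniform norm. Set $\Pi_if=\nu_{a_i}(f)1$.

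**Lemma 3.** *In operator norm, $S_0=\Pi_1+O(\eta)$ and $S_1=HS_0+O(\eta^N)$.*

*Proof.* By (5), $R_i=\Pi_i+O(\eta)$, and $\Pi_i$ is a rank one projection of norm one. Let $P_i$ be the Riesz projection of $R_i$ for the circle $|z-1|=1/2$. The Neumann series for the resolvent gives $P_i=\Pi_i+O(\eta)$. Hence $P_i$ has rank one, and $R_iP_i=\mu_iP_i$ with a real $\mu_i=1+O(\eta)$ (see Kato (1966)). As $\Pi_i(1-\Pi_i)=0$, we have $R_i(1-P_i)=O(\eta)$. Therefore

$$R_i^k=\mu_i^kP_i+O(\eta^N),\qquad k\in\{N,N+1\}.$$

Write $P_if=\ell_i(f)\psi_i$, with $\psi_i=1+O(\eta)$ and $\ell_i=\nu_{a_i}+O(\eta)$. Then

$$m(a_i,a_j)=\big[\mu_i^N\nu_{a_i}(\pi\psi_i)\big]\ \ell_i(\psi_j)\ \big[\mu_j^{N+1}\ell_j(1)\big]+O(\eta^N).$$

The three factors lie in $[1/C,C]$. Each bracket depends on one node only, and occurs once in each direction round the cycle. The brackets thus cancel in $H$:

$$H=\log\prod_{i=1}^5\frac{\ell_i(\psi_{i+1})}{\ell_{i+1}(\psi_i)}+O(\eta^N).$$

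On the other hand, $F=\phi P_1+O(\eta^N)$ and $F'=\phi'P_1+O(\eta^N)$, where

$$\phi=\mu_1^N\prod_{i=1}^5\mu_i^N\ell_i(\psi_{i+1}),\qquad\phi'=\mu_1^N\prod_{i=1}^5\mu_i^N\ell_{i+1}(\psi_i).$$

Both numbers are $1+O(\eta)$, and $H=\log\phi-\log\phi'+O(\eta^N)$.

The polynomials $\mathsf p$ and $\mathsf l$ vanish at $0$, and $P_1^2=P_1$. So, up to $O(\eta^N)$, we have $S_0=\mathsf p(\phi)P_1$ and $S_1=(\mathsf l(\phi)-\mathsf l(\phi'))P_1$. Near $1$, $\mathsf p(u)=1+O(|u-1|^N)$ and $\mathsf l(u)=\log u+O(|u-1|^N)$. Hence $S_0=P_1+O(\eta^N)$ and $S_1=HP_1+O(\eta^N)$. $\square$

*Bias.* Let $E=M-Q_{S_0}$, and let $y$ be within $(N-1)\lambda\sqrt\tau$ of $x_2$. For $z\in D$, (5) gives $r_{\kappa\tau}(\cdot,z)=1+O(\eta)$ on $D$. Lemma 3 and Proposition 2 then yield

$$\int|E(y,z)|\,dz\le C\delta\lambda^d+C\eta\le C\eta.$$

They also yield, with (4),

$$Q_{S_1}1(y)=H\,Q_{S_0}1(y)+O(\eta^N)=H\big(1-E1(y)\big)+O(T^{-2}).$$

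The kernel $E$ has range $\lambda\sqrt\tau$, so only such points $y$ occur in the following sum, which telescopes:

$$\sum_{k=0}^{N-1}E^kQ_{S_1}1(x_2)=H\big(1-E^N1(x_2)\big)+O(T^{-2})=H+O(T^{-2}).$$

By the Markov property, the left-hand side is $\mathbb E(Z_\tau|X_0,X_\tau,X_{2\tau})$ for a close triple. By (4), the conditional probability given $X_0$ that the triple is not close is $O(T^{-2})$. Since $|H|\le C$, the first inequality follows.

*Second moment.* It is enough to consider one monomial of (9). Let $y_0,y_1,y_2$ be $x_0,x_1,x_2$. Let $y_3,\dots,y_k$, $k\le N+2$, be the positions of the path at the ends of the successive factors. Set $\rho_i=|y_i-y_{i-1}|^2/\tau$ and $\rho=\sum_i\rho_i$. An index $i$ is called *free* if $i\le2$ or if it corresponds to a factor $M$.

Suppose that the weight is not zero. Then both ends of every hop are within $\sqrt{2\tau}$ of some $y_i$, so its squared length is at most $C'\tau(1+\rho)$. The densities $\nu_{a_i}$ are bounded by $C(\tau\wedge1)^{-d/2}$, and the number of hops does not depend on $\kappa$. Inserting the bounds (3) for $q$ in (8), we bound the whole weight by

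$$C\exp\Big(\frac{C'\rho}\kappa-\frac1{C_0}\sum_{i\text{ not free}}\rho_i\Big)\le C\exp\Big(\frac1{4C_0}\sum_{i\text{ free}}\rho_i\Big),$$

provided $\kappa\ge4C_0C'$. The free indices correspond to increments over disjoint deterministic intervals of length $\tau$. By (3) and the Markov property, the square of the right-hand side has bounded expectation. $\square$

### 6.4 Proof of Theorem 1

The estimator is bounded, so $\Omega_n^c$ contributes at most $CT^{-2\alpha/(2\alpha+1)}$ to the risk. By (3), given the path on $[0,T/3]$, the law of the projected path on $[T/2,T]$ has a density at most $C$ with respect to its stationary law. We may therefore take $q$ deterministic, satisfying Proposition 2(ii), and compute under the stationary law.

Let $\tau\in\mathcal T$, $\tau<d$. Let $\bar H_\tau$ be the average of the shifts of $H_\tau$ corresponding to $\bar Z_\tau$. Propositions 4 and 1(ii) give

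$$\mathbb E(\bar Z_\tau-\bar H_\tau)^2\le C\tau/T.$$

In $\bar H_\tau$, the terms $\chi_\tau$ telescope and leave $O(\tau/T)$. The three other terms of (6) are bounded. If $2\kappa\tau\le\delta^2$, their second moments are at most $C\tau$, by Proposition 3. Using Proposition 1(i) and (7), we get

$$\Big\|\frac{\bar Z_\tau}{2\tau}-\big(I(\tau)-I(2\tau)\big)\Big\|_{L^2(\mathbb P)}\le\begin{cases}C(\tau T)^{-1/2}&\text{if }2\kappa\tau\le\delta^2,\\ C\tau^{-1}T^{-1/2}&\text{otherwise.}\end{cases}$$

We sum over $\tau=2^lj^2h_n^2<d$. Both series are geometric, and $I$ vanishes at the last scale. As $h_n\le\delta^2$,

$$\|\hat I(j^2h_n^2)-I(j^2h_n^2)\|_{L^2(\mathbb P)}\le\frac C{\sqrt T}\Big(\frac1{h_n}+\frac1{\delta^2}\Big)\le\frac C{h_n\sqrt T}.$$

With Proposition 3, the mean square error is at most

$$C\Big(h_n^{4\alpha}+\frac1{Th_n^2}\Big)\le CT^{-2\alpha/(2\alpha+1)}.\qquad\square$$

### 6.5 Proof of Theorem 2

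We use the mixture method (see Ingster and Suslina (2003)), with an energy bound for Feynman–Kac semigroups as in Wu (2000).

Let $\psi$ be a smooth divergence-free field, supported in $(0,1)^d$, with $\int|\psi|^2=1$. Let $1/h=\lceil T^{1/(4\alpha+2)}\rceil$ and $\varepsilon=\gamma h^\alpha$. For independent uniform signs $\sigma_k$, define the periodic drift

$$b_\sigma(x)=\varepsilon\sum_{k\in\{0,\dots,1/h-1\}^d}\sigma_k\,\psi(x/h-k),\qquad x\in[0,1)^d.$$

For $\gamma$ small, $(b_\sigma,Id)\in\Theta$. Its invariant density is $1$, and $\mathcal E=2\varepsilon^2$. For $b=0$, we have $\mathcal E=0$.

Let $\Lambda_\sigma$ be the likelihood ratio with respect to $b=0$, and let $U=\langle b_\sigma,b_{\sigma'}\rangle$. By the Girsanov formula,

$$\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=\mathbb E_{b_\sigma+b_{\sigma'}}\exp\Big(\int_0^TU(X_t)\,dt\Big)=\int u_T,$$

where $\partial_tu=\frac12\operatorname{div}\nabla u+\langle b_\sigma+b_{\sigma'},\nabla u\rangle+Uu$ and $u_0=1$.

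Let $\|\cdot\|$ be the norm of $L^2(\mathbb T^d)$. Set $\bar U=\int U$ and $\|U\|_{-1}=\sup\{\int Uf:\int f=0,\ \|\nabla f\|\le1\}$. Split $u$ into its mean and its centred part. For $\gamma$ small, the Poincaré inequality gives

$$\int(U-\bar U)u^2\le2\|u\|\,\|U\|_{-1}\|\nabla u\|+\tfrac14\|\nabla u\|^2\le4\|U\|_{-1}^2\|u\|^2+\tfrac12\|\nabla u\|^2.$$

The drift is divergence-free, so $\frac12\partial_t\|u\|^2\le(\bar U+4\|U\|_{-1}^2)\|u\|^2$. Therefore

$$\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}\le\exp\big(T\bar U+4T\|U\|_{-1}^2\big).$$

We now average over independent $\sigma$ and $\sigma'$. The products $\sigma_k\sigma_k'$ are independent signs, and $\bar U=\varepsilon^2h^d\sum_k\sigma_k\sigma_k'$. Hence $\mathbb Ee^{2T\bar U}\le\exp(2T^2\varepsilon^4h^d)$.

Next, $\|U\|_{-1}^2$ is a nonnegative quadratic form in these signs. By the Sobolev inequality $\|f\|_{-1}\le C\|f\|_{L^{2d/(d+2)}}$, its trace is at most $Ch^{-d}\varepsilon^4h^{d+2}=C\varepsilon^4h^2$. For a nonnegative matrix $B$ with trace less than $1/2$, and a vector $s$ of independent signs, Gaussian linearization gives

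$$\mathbb Ee^{\langle s,Bs\rangle}\le\det(Id-2B)^{-1/2}\le(1-2\operatorname{Tr}B)^{-1/2}.$$

We have $T\varepsilon^4h^2\le\gamma^4$. Since $d\ge4\alpha+4$, we also have $T^2\varepsilon^4h^d\le\gamma^4$. By the Cauchy–Schwarz inequality, for $\gamma$ small,

$$\mathbb E_0(\mathbb E_\sigma\Lambda_\sigma)^2\le e^{\gamma^4}(1-C\gamma^4)^{-1/4}\le2.$$

The total variation distance between the mixture and $\mathbb P_0$ is thus at most $1/2$. So, for $b=0$ or for some $b_\sigma$, any estimator makes an error at least $\varepsilon^2$ with probability at least $1/4$. This proves the theorem. $\square$

In the white noise model of Section 5.1, $\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=e^{T\bar U}$. The same argument, with $h\asymp T^{-2/(4\alpha+d)}$, gives the lower bound stated there.

### 6.6 Proof of Corollary 1

Let $\tau=h^2$ and $Z=\langle X_\tau-X_0,X_{2\tau}-X_\tau\rangle$. Conditioning on $X_\tau$, we find

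$$\frac{\mathbb EZ}{\tau^2}=-\frac1{h^2}\int_{\mathbb T^d}\Big\langle\int w\,\pi(x+hw)h^d\bar p_\tau(x+hw,x)\,dw,\ \int w\,h^d\bar p_\tau(x,x+hw)\,dw\Big\rangle dx.$$

By Lemma 2, both inner integrals are expandable, with leading term $0$. After division by $h$, they converge to $\pi(b-2v)$ and $b$. As $\int\langle v,b\rangle\pi=\mathcal E/2$, the limit of $\mathbb EZ/\tau^2$ is $\mathcal E-\|b\|_\pi^2$. This identity is a form of the variance sum rule of Di Terlizzi *et al.* (2024).

By Lemma 1, combining the scales $\tau=j^2h_n^2$ with the weights $c_j$ approximates this limit within $Ch_n^{2\alpha}$. Besides, $\mathbb EZ^2\le C\tau^2$ and $|\mathbb E(Z|X_0)|\le C\tau^{3/2}$. Proposition 1(ii) gives $\operatorname{Var}(\bar Z/\tau^2)\le C/(T\tau)$. We define $\hat{\mathcal N}$ as $\hat{\mathcal E}$ minus the combination of the averages $\bar Z/\tau^2$.

For the second assertion, the empirical sum estimates $\|f\|_\pi^2-2\int\langle b,f\rangle\pi$. Its bias is $O(\|f\|_\infty\sqrt\Delta)$, because $b$ is Lipschitz. Its variance is at most $C(1+\|f\|_\infty^4)/T$, by Proposition 1(ii). $\square$

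## A Additional proofs

### A.1 Proof of Proposition 1

Let $f$ be periodic and $\pi$-centred, and set $f_t(x)=\mathbb E_xf(X_t)$. By invariance of $\pi$ and the Poincaré inequality,

$$\partial_t\|f_t\|_\pi^2=-\int\langle\nabla f_t,A\nabla f_t\rangle\pi\le-\|f_t\|_\pi^2/C.$$

Let $Z_k$ be the shift of $Z$ by $k\tau$. We apply this decay to $f(x)=\mathbb E_xZ-\mathbb EZ$ when $k\tau\ge s$, and the Cauchy–Schwarz inequality otherwise. This gives $|\operatorname{Cov}(Z_0,Z_k)|\le Ce^{-k\tau/C}\mathbb EZ^2$. Summing over $k$ proves (i).

For (ii), the variables $Z_k-\mathbb E(Z_k|X_{k\tau})$ are uncorrelated at lags larger than $s/\tau\le C$. Their average thus has variance at most $C\,\mathbb EZ^2/m$. The average of the $\mathbb E(Z_k|X_{k\tau})$ is handled by (i). $\square$

### A.2 Proof of Lemma 2

The function $h^d\bar p_{th^2}(x+hy,x+hz)$ is the transition density at time $t$ for the coefficients $hb(x+h\cdot)$ and $A(x+h\cdot)$. It is the sum of the parametrix series $\sum_{k\ge0}(\Gamma\star\Psi^{\star k})_t(y,z)$ (Friedman (1964), Chapter 1). Here

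$$(f\star f')_t(y,z)=\int_0^t\!\!\int f_s(y,u)f'_{t-s}(u,z)\,du\,ds,\qquad\Gamma_s(y,z)=g_{sA(x+hz)}(z-y),$$

and

$$\Psi_s(y,z)=h\Big[\frac12\sum_{i,j}\int_0^1\big\langle y-z,\nabla A_{ij}(x+hz+h\theta(y-z))\big\rangle\,d\theta\ \partial_{y_i}\partial_{y_j}+\langle b(x+hy),\nabla_y\rangle\Big]\Gamma_s(y,z).$$

We have $|\Psi_s(y,z)|\le Chs^{-1/2}g_{C's}(z-y)$. By iterated beta integrals, the terms with $k\ge K+2$ sum to at most $Ch^{K+2}g_{C't}(z-y)$.

For the other terms, write

$$A_{ij}(x+hz)=A_{ij}(x)+h\int_0^1\langle z,\nabla A_{ij}(x+h\theta z)\rangle\,d\theta.$$

Apply the Taylor formula at $B=A(x)$ to the maps $B\mapsto\nabla^jg_{sB}(z-y)$, $j\le2$. On the convex set of matrices under consideration, their derivatives in $B$ of any fixed order are bounded by $Cs^{-j/2}g_{C's}(z-y)$. The functions $A$, $\nabla A$ and $b$ are bounded in $\mathscr C^\alpha$. It follows that $\Gamma_s(y,z)$ and $s^{1/2}\Psi_s(y,z)$ are expandable of size

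$$C(1+|y|+|z|)^Cg_{C's}(z-y),$$

with leading terms $g_{sA(x)}(z-y)$ and $0$.

The rules for products and integrals now apply to each convolution. The singularities $s^{-1/2}$ are integrable, and the polynomial weights of the intermediate points are absorbed by enlarging $C'$. This proves the assertion for $\bar p$. The same Taylor expansion proves it for $q$.

If $|y|,|z|\le\lambda+1$, the other periodic images are at rescaled distance at least $\max(|z-y|,1/(2h))$. Their contribution enters the remainder, which proves the assertion for $p$.

Finally, $p^*$ is the transition density for the coefficients $(b-2v,A)$, and $v$ is Hölder continuous. Its parametrix series has the same $\Gamma$, with $\Psi$ replaced by $\Psi-2h\langle v(x+hy),\nabla_y\rangle\Gamma$. In both series the terms with $k\ge2$ are $O(h^2)$. Hence, locally uniformly in $(y,z)$,

$$\begin{aligned}h^d(p-p^*)_{th^2}(x+hy,x+hz)&=2h\int_0^t\!\!\int g_{sA(x)}(u-y)\,\big\langle v(x),\nabla_ug_{(t-s)A(x)}(z-u)\big\rangle\,du\,ds+o(h)\\&=h\,\langle\zeta(x),z-y\rangle\,g_{tA(x)}(z-y)+o(h).\end{aligned}$$

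Dividing by $h^dp_{th^2}(x+hy,x+hz)=g_{tA(x)}(z-y)+O(h)$ gives (10). $\square$
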